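# A Short Proof of the Information Complexity Bound for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary, self-contained proof of Kon's bound on the information complexity of the support vector machine (SVM). The true hinge risk is convex and the empirical hinge risk is piecewise affine. A lower bound for the second in terms of the first therefore needs to be checked only at the vertices of the pieces, and in $d$ dimensions each vertex depends on at most $d+1$ examples. This observation replaces all of the Vapnik-Chervonenkis (VC) theory behind the original bound. It needs only second moments and gives a smaller constant. We also give short proofs of the companion bounds for polynomial losses and for scaled families of nonlinear SVM.

## 1. Introduction

This paper concerns the number of random examples an SVM needs in order to come within $\epsilon$ of the least possible risk with probability $1-\delta$. Kon (2012) studied this number in the framework of information-based complexity. His main complexity estimate (Theorem 4.2 there) states that, for the hinge loss and the class of all affine functions on $\mathbb R^d$,

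$$\operatorname{comp}(\epsilon)\le (d+2)(2J\tau a)^2\left(\frac{2\ln\frac1\epsilon}{\epsilon^2}+\frac{\ln\ln\frac1\epsilon}{\epsilon^2}\right)+o\left(\frac{\ln\ln\frac1\epsilon}{\epsilon^2}\right) \tag{1.1}$$

as $\epsilon\to0$ with $\delta$ fixed. Here $J$ is the minimal risk, $\tau$ is the supremum of the ratio between the $L^p$ and $L^1$ norms of a loss function, $p>2$, and

$$a=2^{-1/p}\left(\frac{p-1}{p-2}\right)^{(p-1)/p}.$$

In section 3 we prove the stronger estimate

$$\operatorname{comp}(\epsilon)\le \big(4(d+1)J^2\tau^2+o(1)\big)\frac{\ln\frac1\epsilon}{\epsilon^2}, \tag{1.2}$$

in which $p=2$ is also allowed. The weights and features may be unbounded, the data need not be in general position, and every empirical minimizer is covered. The remainder depends on the distribution only through $J$ and $\tau$.

Sections 4 and 5 treat two companion results of the same paper: the removal of the logarithm for polynomial losses (its Theorem 5.4), and the error bound for nonlinear SVM (its Theorem 6.1). Neither section is needed for (1.2). We do not consider the truncated losses of its section 5.3.

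### 1.1 Earlier approaches

Kon obtains (1.1) by bounding a VC dimension, applying a theorem of Vapnik (1998, 2000) on unbounded losses, and inverting the result to second order. Most of the work lies in Vapnik's theorem. Its proof involves symmetrization with a second sample, an estimate for binomial probabilities, the combinatorial bound on the growth function, and an integration over level sets of the loss. Cortes, Greenberg and Mohri (2013) point out gaps in the published arguments and give detailed proofs of bounds of this type. Portier (2026) simplifies the symmetrization for sets and bounded functions, still using a second sample and the growth function.

For bounded sets of weights one can instead use symmetrization and contraction (Bartlett and Mendelson, 2002), or subgradients and a covering argument (Carmon, Livni and Yehudayoff, 2023). These methods avoid the logarithm in the $\epsilon^{-2}$ term. To apply them here one must first localize the minimizer, and the resulting constants involve norms of weights and features, which do not appear in (1.1).

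Our proof uses no symmetrization, VC dimension, covering or localization. It consists of a tail bound for a single sum, a union bound over vertices, and Chebyshev's inequality.

### 1.2 Sources of the argument

The tail bound is due to Maurer (2003), and we include its short proof. Conditioning on the few examples which determine a hypothesis is the sample compression argument of Littlestone and Warmuth (1986). It is applied to hyperplanes through data points in Devroye, Györfi and Lugosi (1996, Chapter 4). The closest result we know for a real-valued loss is that of Attias, Hanneke, Kontorovich and Sadigurschi (2024), who compress an empirical minimizer for $\ell_1$ linear regression to $d+1$ examples.

What we add is the use of convexity of the *true* risk. This carries the estimate from the finitely many hypotheses determined by the data to all hypotheses at once.

## 2. Notation and definitions

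Let $\rho$ be a probability distribution on $\mathbb R^d\times\{-1,1\}$, and let $\mathbf z_i=(\mathbf x_i,y_i)$, $1\le i\le n$, be independent examples drawn from it. We write $E$ for expectation under $\rho$, $\widehat E$ for the average over the examples, and $\|\cdot\|_p$ for the norm of $L^p(\rho)$.

**Risk:** For a loss $L\ge0$ and a hypothesis space $G$, set

$$R(g)=E\,L(g(\mathbf x),y),\qquad \widehat R(g)=\widehat E\,L(g(\mathbf x),y),\qquad J=\inf_{g\in G}R(g).$$

An *empirical minimizer* is any $\widehat g\in G$ which minimizes $\widehat R$. Its *error* is $R(\widehat g)-J$.

**Complexity:** Fix $0<\delta<1$. The information complexity $\operatorname{comp}(\epsilon)$ is the least $n$ for which, with probability at least $1-\delta$, every empirical minimizer has error less than $\epsilon$.

**SVM:** Let $G$ be a linear space with basis $\psi_1,\dots,\psi_m$. For the standard SVM the basis is $x_1,\dots,x_d,1$, so that $m=d+1$. Identify $g=\sum_j w_j\psi_j$ with $\mathbf w\in\mathbb R^m$, and put $\mathbf u=y\,(\psi_1(\mathbf x),\dots,\psi_m(\mathbf x))$. The hinge loss $(1-yg(\mathbf x))_+$ then gives

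$$R(\mathbf w)=E(1-\mathbf w\cdot\mathbf u)_+,\qquad \widehat R(\mathbf w)=\frac1n\sum_{i=1}^n(1-\mathbf w\cdot\mathbf u_i)_+ .$$

Our only assumption for this loss is that, for a finite constant $\tau$,

$$\|(1-\mathbf w\cdot\mathbf u)_+\|_2\le\tau R(\mathbf w)<\infty\qquad\text{for all }\mathbf w\in\mathbb R^m. \tag{2.1}$$

The constant $\tau$ of (1.1) has this property, since $\|\cdot\|_2\le\|\cdot\|_p$. Taking $\mathbf w=0$ shows that $\tau\ge1$.

## 3. SVM: The complexity bound

### 3.1 Risk and vertices

We begin with the lower tail of a non-negative sum.

**Lemma 3.1 (Maurer):** *Let $X_1,\dots,X_r\ge0$ be independent, each with mean $\mu$ and second moment at most $\tau^2\mu^2$. For $n\ge r$ and $t>0$,*

$$P\Big(\sum_{i=1}^r X_i<(r-nt)\mu\Big)\le e^{-nt^2/(2\tau^2)}.$$

**Proof:** The event is empty if $\mu=0$, so we may rescale to $\mu=1$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $Ee^{-\lambda X_i}\le e^{-\lambda+\lambda^2\tau^2/2}$ for $\lambda>0$. By Markov's inequality the probability is at most

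$$e^{\lambda(r-nt)}\,e^{r(-\lambda+\lambda^2\tau^2/2)}\le e^{-\lambda nt+n\lambda^2\tau^2/2}.$$

Take $\lambda=t/\tau^2$. □

The next lemma takes the place of VC theory.

**Lemma 3.2:** *Assume (2.1). Let $n\ge m$, $t>0$ and $N=\binom{n+2m}{m}$. With probability at least $1-Ne^{-nt^2/(2\tau^2)}$,*

$$\widehat R(\mathbf w)\ge\Big(1-\frac mn-t\Big)R(\mathbf w)\qquad\text{for all }\mathbf w\in\mathbb R^m. \tag{3.1}$$

**Proof:** We may assume that $c=1-m/n-t$ is positive. Fix $M>0$ and consider the $n+2m$ equations

$$\mathbf w\cdot\mathbf u_i=1\quad(1\le i\le n),\qquad w_j=\pm M\quad(1\le j\le m). \tag{3.2}$$

They cut the cube $[-M,M]^m$ into closed polytopes, on each of which $\widehat R$ is affine. Since $R$ is convex, $cR-\widehat R$ is convex on each polytope and takes its maximum there at a vertex. So if (3.1) fails in the cube, it fails at a vertex. Every vertex is the unique solution of some $m$ of the equations (3.2).

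Fix one of the $N$ choices of $m$ equations. We can select $n-m$ examples which do not occur in them. Condition on the other $m$ examples. If the equations have a unique solution $\mathbf w$, it is now fixed, and its losses on the selected examples are independent with mean $R(\mathbf w)$. The sum of these losses is at most $n\widehat R(\mathbf w)$, so failure of (3.1) at $\mathbf w$ makes this sum less than $(n-m-nt)R(\mathbf w)$. By Lemma 3.1 this has probability at most $e^{-nt^2/(2\tau^2)}$.

Thus (3.1) fails somewhere in the cube with probability at most $Ne^{-nt^2/(2\tau^2)}$. These events increase with $M$ and the bound does not depend on $M$, so we may let $M\to\infty$. □

### 3.2 Error estimates

Define

$$\eta=\frac mn+\tau\sqrt{\frac{2\ln(2N/\delta)}{n}},\qquad \theta=\tau\sqrt{\frac{2}{\delta n}}. \tag{3.3}$$

**Theorem 3.3:** *Assume (2.1) and $\eta<1$. With probability at least $1-\delta$, every empirical minimizer satisfies*

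$$R(\widehat g)-J\le J\,\frac{\eta+\theta}{1-\eta}. \tag{3.4}$$

**Proof:** For fixed $\mathbf w$, Chebyshev's inequality and (2.1) give $\widehat R(\mathbf w)\le(1+\theta)R(\mathbf w)$ with probability at least $1-\delta/2$. The same upper bound then holds for $\inf\widehat R$. Letting $R(\mathbf w)$ decrease to $J$, we get $\inf\widehat R\le(1+\theta)J$ with probability at least $1-\delta/2$.

By Lemma 3.2, $(1-\eta)R\le\widehat R$ everywhere with probability at least $1-\delta/2$. When both events occur,

$$(1-\eta)R(\widehat g)\le\widehat R(\widehat g)\le(1+\theta)J,$$

which is (3.4). □

### 3.3 Complexity estimates

Keep $m,\tau,\delta$ fixed. As $n\to\infty$ we have $\ln N\sim m\ln n$, so that

$$\frac{\eta+\theta}{1-\eta}\sim\tau\sqrt{\frac{2m\ln n}{n}}.$$

Suppose $J>0$. For any fixed $C>4$, take $n=\lceil CmJ^2\tau^2\epsilon^{-2}\ln\frac1\epsilon\rceil$. As $\epsilon\to0$ we have $\ln n\sim2\ln\frac1\epsilon$. The right side of (3.4) is then asymptotic to $\epsilon\sqrt{4/C}$, and so is eventually less than $\epsilon$. If $J=0$, the right side of (3.4) vanishes as soon as $\eta<1$, and $\operatorname{comp}(\epsilon)$ is bounded. We have proved

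**Theorem 3.4:** *Under (2.1), the information complexity of the SVM over an $m$-dimensional hypothesis space satisfies*

$$\operatorname{comp}(\epsilon)\le\big(4mJ^2\tau^2+o(1)\big)\frac{\ln\frac1\epsilon}{\epsilon^2}\qquad(\epsilon\to0),$$

*with a remainder depending only on $m,J,\tau,\delta$ and $\epsilon$. If $J=0$, then $\operatorname{comp}(\epsilon)=O(1)$.*

For $m=d+1$ this is (1.2). To recover (1.1), note that $a>1$, because

$$a^p=\frac12\Big(1+\frac1{p-2}\Big)^{p-1}>\frac e2 .$$

When $J>0$, the leading coefficient $8(d+2)a^2J^2\tau^2$ in (1.1) is thus more than twice ours. When $J=0$, a bounded complexity is absorbed by the remainder in (1.1). This completes the proof of Kon's bound.

## 4. SVM: Polynomial losses

For polynomial losses, Kon removes the logarithm by applying Chebyshev's inequality to each monomial. He uses Vapnik's theorem to keep the empirical minimizer in a bounded set. We retain the second moment estimate, but work with the loss functions themselves instead of their parameters. Boundedness then follows from the equivalence of norms in finite dimensions. The comparison with a nearest true minimizer is a standard device for stochastic programs on compact sets; see Shapiro (1991) for their asymptotic theory.

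### 4.1 Finite dimensional families of losses

**Lemma 4.1:** *Let $\mathcal F$ be a non-empty family of non-negative, square integrable functions whose span $V$ is finite dimensional, and let $J=\inf_{f\in\mathcal F}Ef$. There are numbers $\epsilon_n=o(n^{-1/2})$ such that for large $n$, with probability at least $1-\delta$, every minimizer $\widehat f$ of $\widehat E$ over $\mathcal F$ satisfies $E\widehat f-J\le\epsilon_n$.*

**Proof:** The members of $V$ which vanish almost everywhere form a finite dimensional subspace, so they all vanish outside one null set. After discarding this set, $\|\cdot\|_1$ and $\|\cdot\|_2$ are norms on $V$. Hence $\|f\|_2\le\kappa\|f\|_1$ on $V$ for some $\kappa$.

Members of the closure $\overline{\mathcal F}$ in $V$ are non-negative, so they satisfy $\|f\|_2\le\kappa Ef$. The sets

$$H_s=\{f\in\overline{\mathcal F}:Ef\le J+s\}$$

are therefore compact. They decrease to $H_0$ as $s\downarrow0$. It follows that $H_0$ is non-empty, and that $\omega(s)=\max_{f\in H_s}\operatorname{dist}(f,H_0)$, measured in $\|\cdot\|_2$, decreases to $0$.

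Let $f_1,\dots,f_r$ be an orthonormal basis of $V$, and put $t=\sqrt{r/(\delta n)}$. The sum $\sum_j(Ef_j-\widehat Ef_j)^2$ has mean at most $r/n$. By the Markov and Cauchy-Schwarz inequalities, with probability at least $1-\delta$,

$$|Ef-\widehat Ef|\le t\|f\|_2\qquad\text{for all }f\in V.$$

Let $f^*$ be a point of $H_0$ nearest to $\widehat f$. By continuity $\widehat E\widehat f\le\widehat Ef^*$. On the above event, the error $s=E\widehat f-J$ thus satisfies

$$s\le(E-\widehat E)(\widehat f-f^*)\le t\,\|\widehat f-f^*\|_2. \tag{4.1}$$

The last norm is at most $\kappa(2J+s)$, so $s\le4\kappa Jt$ once $\kappa t\le1/2$. Using (4.1) again, we obtain $s\le t\,\omega(4\kappa Jt)=o(n^{-1/2})$. □

### 4.2 The bound without a logarithm

Let $G$ be the affine functions $g=\mathbf w\cdot\mathbf x+b$. Let $L(g,y)=\sum_{i+j\le k}c_{ij}g^iy^j$ be *positive definite* in the sense used by Kon: $L\ge0$, and $L(g,\pm1)\to\infty$ as $|g|\to\infty$. As he does, we restrict to the affine hull of the support of $\mathbf x$, so that no non-zero $g$ vanishes almost everywhere.

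The stated bound involves a constant $M>0$ such that all true minimizers satisfy $|\mathbf w|_1,|b|<M$. To see that it exists, suppose the coefficients of a sequence in $G$ are unbounded. Along a subsequence their norms tend to infinity and their directions converge to that of some $g\neq0$. The losses then tend to infinity on $\{g\ne0\}$, which has positive measure, and the risks do so by Fatou's lemma. Thus $\{R\le R(0)\}$ is bounded. Fatou's lemma also makes $R$ lower semicontinuous, so the minimizers form a non-empty bounded set.

**Theorem 4.2 (Kon):** *Let $L$ and $M$ be as above, and let $d_i=E(1+|\mathbf x|)^{2i}$. For all sufficiently large $n$, with probability at least $1-\delta$, every empirical minimizer satisfies*

$$R(\widehat g)-J\le\frac{B}{\sqrt{\delta n}},\qquad B=2\sum_{c_{ij}\neq0}|c_{ij}|\sqrt{d_i}\,(2M)^i .$$

**Proof:** We have $B>0$, and we may assume $B<\infty$. Each loss is then square integrable, since it is dominated by a multiple of $\sum|c_{ij}|(1+|\mathbf x|)^i$. All losses are polynomials of degree at most $k$ in $(\mathbf x,y)$. Lemma 4.1 applies, and its bound $o(n^{-1/2})$ is eventually less than $B/\sqrt{\delta n}$. □

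The original statement has probability $1-l\delta$, where $l\ge1$ counts monomials. Both there and here, the threshold for $n$ depends on $\rho$ and $\delta$. In particular, the rate $o(n^{-1/2})$ does not conflict with lower bounds in which $\rho$ varies with $n$.

## 5. Scaled families of SVM

Section 3 applies unchanged to the space $P_k$ of polynomials of degree at most $k$. Its dimension is $m=\binom{d+k}{k}$, which is also its VC dimension. Write $J_k,\tau_k$ for the corresponding values of $J,\tau$. Let $g_0$ minimize the hinge risk in a larger class, and set

$$e_{\rm alg}(k)=J_k-R(g_0),\qquad \mathcal E=\frac4n\Big(m\ln\frac{2en}{m}+\ln\frac8\delta\Big).$$

The following is Theorem 6.1 of Kon (2012) without its remainder $O(1/n)$. The degree $k$ may grow with $n$.

**Corollary 5.1:** *If $n\ge\max(2m,e^{32/\delta})$, then with probability at least $1-\delta$ every empirical minimizer in $P_k$ satisfies*

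$$R(\widehat g)-R(g_0)\le\frac{J_k\tau_ka\sqrt{\mathcal E}}{(1-\tau_ka\sqrt{\mathcal E})_+}+e_{\rm alg}(k),$$

*where the fraction is read as $+\infty$ if its denominator vanishes.*

**Proof:** We may assume $\tau_ka\sqrt{\mathcal E}<1$, so that $\mathcal E<1$. The conditions on $n$ give

$$n\mathcal E\ge8m,\qquad N\le\Big(\frac{2en}{m}\Big)^m,\qquad n\mathcal E\ge4\ln n\ge\frac{128}{\delta}.$$

Applying these in turn to the three terms in (3.3), we find

$$\eta+\theta\le\Big(\frac18+\frac1{\sqrt2}+\frac18\Big)\tau_k\sqrt{\mathcal E}\le\tau_ka\sqrt{\mathcal E}.$$

Substitute this in (3.4) and add $e_{\rm alg}(k)$. □
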